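# Analyticity and exact growth rate of the Riemannian mean in Kalman filtering with intermittent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censi (2009) studied Kalman filtering when each observation arrives independently with probability $\gamma$. He proved that the Riemannian mean $M(\gamma)$ of the stationary error covariance exists for every $\gamma>0$, even where the expected covariance is infinite. In dimension $n$, his argument gives $\|M(\gamma)\|\le\exp(c\gamma^{-n})$. This paper determines how the mean depends on $\gamma$, for every controllable and detectable system with Bernoulli arrivals. The mean is real analytic on $(0,1]$. As $\gamma\to0$, it stays within Riemannian distance $o(1/\gamma)$ of a geodesic ray $\exp(L/\gamma)$, so that $\gamma\log M(\gamma)\to L$. The matrix $L$ does not depend on the process noise, and its range is the unstable subspace. For almost every system, $L$ is given by an explicit convex problem involving a Poisson process, and its trace has a closed form.

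## I. Introduction

For a time-invariant system, the steady-state accuracy of the Kalman filter [1] is described by one matrix. When observations are lost at random, the error covariance is random, and one has to choose how to summarize it. Sinopoli *et al.* [2] used the expected value, and found that it diverges below a critical arrival probability. That probability was computed by Mo and Sinopoli [3] for non-degenerate systems and by Park and Sahai [4] in general. More general random measurement models are treated in [5].

The covariance has a stationary distribution even below the threshold [6]–[8]. Its tails are studied in [3], those of the estimation error in [9], and its rare events as $\gamma\to1$ in [8]. Censi [10] proposed to summarize this distribution by its Riemannian mean $M(\gamma)$ for the Fisher information metric. He showed that the mean exists for all $\gamma\in(0,1]$ if the system is controllable and observable and the state matrix is nonsingular. He later extended the existence result to semi-Markov arrivals [11].

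Existence leaves two questions open. A mean that is always finite might still change abruptly at some value of $\gamma$. Moreover, it is useful as a performance measure only if its size is known, especially for rare observations. The proof in [10] waits for $n$ consecutive arrivals, and gives only $\|M(\gamma)\|\le\exp(c\gamma^{-n})$. The tail estimates just cited concern a fixed $\gamma$, and do not locate the mean. To my knowledge, neither question has been settled.

This paper answers both for Bernoulli arrivals, assuming controllability and detectability. Section II describes the model and an example, and Section III recalls the necessary geometry. Section IV shows that $M(\gamma)$ is analytic (Theorem 1) and then proves the main result (Theorem 2):

$$d\big(M(\gamma),e^{L/\gamma}\big)=o(1/\gamma)\qquad(\gamma\to0),$$

where $d$ is the Riemannian distance and $L$ depends only on the state and output matrices. Singular dynamics, Jordan blocks, eigenvalues on the unit circle and the eigenvalue cycles of [4] are all allowed. Under a genericity condition, $L$ is computed in Theorem 3.

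Several of the tools come from elsewhere. Proving analyticity with complex probabilities and contraction follows Peres [12] and Baccelli and Hong [13]. Sublinearity of the Riccati map was used in [7]. Comparison with a randomly sampled Gramian, and lower bounds on its determinants, are central to [3], [4]. Exterior powers were used for related deterministic matrix limits in [14]. The passage from functionals to their minimizers is the standard argument of $\Gamma$-convergence [15].

*Notation.* The conjugate transpose of $A$ is $A^*$. The set of real positive definite $n\times n$ matrices is $\mathcal P(n)$, and matrix inequalities refer to the Löwner order. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For Hermitian $L$, let $E_a(L)$ be the sum of its eigenspaces with eigenvalue at least $a$. Real subspaces are identified with their complexifications. The positive constants $c,\kappa$ may change from line to line, and never depend on $\gamma$, on time or on the arrivals. The symbol $o_P(1)$ denotes a term that tends to zero in probability as $\gamma\to0$.

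## II. Motivating example

The system is

$$x(k+1)=Ax(k)+B\omega(k),\qquad y(k)=Cx(k)+\epsilon(k),$$

with $x\in\mathbb R^n$, $y\in\mathbb R^q$, and independent standard white Gaussian noises $\omega,\epsilon$. Each $y(k)$ reaches the filter with probability $\gamma\in(0,1]$, independently of everything else. **Throughout the paper, $(A,B)$ is controllable and $(A,C)$ is detectable.**

Put $Q=BB^*$. The posterior covariance is updated by $h$ after a loss and by $g$ after an arrival, where

$$h(X)=AXA^*+Q,\qquad g(X)=\min_K\big\{(I-KC)h(X)(I-KC)^*+KK^*\big\}.$$

The minimum is in the Löwner order, and equals $(h(X)^{-1}+C^*C)^{-1}$ for $X>0$. On positive semidefinite matrices, both maps are continuous, order-preserving and concave, and $g\le h$.

Let $P_\infty$ be the steady-state covariance without losses. Let $P\ge P_\infty$ be the stationary covariance with losses, constructed in Section IV-A, and let $M(\gamma)$ be its Riemannian mean. In the scalar case $M(\gamma)=\exp\mathbb E\log P$, and the bounds used in [10, Proposition 1] already give its size.

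**Proposition 1.** If $n=q=1$ and $A=a>1$, then $\log M(\gamma)=(2\log a)/\gamma+O(1)$.

*Proof.* Let $t_1$ be the age of the last received observation. Just after an arrival, the covariance lies in $[P_\infty,C^{-2}]$. Hence

$$a^{2t_1}P_\infty\le P\le a^{2t_1}\big(C^{-2}+Q/(a^2-1)\big).$$

Take logarithms and use $\mathbb E t_1=1/\gamma-1$. ∎

Now take $A=\operatorname{diag}(4,2)$ and $B=I$. If $C=I$, the problem decouples, and the eigenvalues of $M(\gamma)$ are of order $2^{4/\gamma}$ and $2^{2/\gamma}$. If instead $C=[\,1\ \ 1\,]$, Proposition 5 below shows that they are

$$2^{(4+w+o(1))/\gamma}\quad\text{and}\quad 2^{(4-w+o(1))/\gamma},\qquad we^w=2,\quad w=0.8526\ldots \tag{1}$$

The covariances being averaged no longer commute, and the curvature of $\mathcal P(n)$ affects the leading term.

## III. The Riemannian mean of positive definite matrices

On Hermitian positive definite matrices, define

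$$d(X,Y)=\Big(\sum_i\log^2\lambda_i(X^{-1}Y)\Big)^{1/2}.$$

This is a complete metric of nonpositive curvature, and $\mathcal P(n)$ is a closed, geodesically convex subset. The maps $X\mapsto WXW^*$, with $W$ invertible, are isometries. If $\mu^{-1}X\le Y\le\mu X$, then $d(X,Y)\le\sqrt n\log\mu$. Conversely, these two inequalities hold with $\mu=e^{d(X,Y)}$.

For a random $Z\in\mathcal P(n)$ with $\mathbb E d^2(I,Z)<\infty$, the Riemannian mean $\mathbb M\{Z\}$ is the unique minimizer of $\mathbb E d^2(X,Z)$ over $X\in\mathcal P(n)$. The following facts are known.

- **(F1)** $\|\log X-\log Y\|_F\le d(X,Y)$, with equality if $X$ and $Y$ commute [16, Ch. 6]. In particular, $\mathbb M\{Z\}=\exp\mathbb E\log Z$ if $Z$ is diagonal.
- **(F2)** Along a unit-speed geodesic $X(s)$, the function $d^2(X(s),Y)-s^2$ is convex [17].
- **(F3)** $d^2(X,\mathbb M\{Z\})\le\mathbb E d^2(X,Z)-\mathbb E d^2(\mathbb M\{Z\},Z)$ for $X\in\mathcal P(n)$ [17, Proposition 4.4].
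- **(F4)** $d(\mathbb M\{Z\},\mathbb M\{Z'\})\le\mathbb E d(Z,Z')$ [17, Theorem 6.3].
- **(F5)** If $Z\le Z'$ almost surely, then $\mathbb M\{Z\}\le\mathbb M\{Z'\}$. This is proved in [18] for finitely many values. The general case follows from (F4), by approximating $(Z,Z')$ with simple random variables taking values in its range.

We also need a standard fact about geodesic rays.

**Lemma 1.** Let $W=[w_1,\dots,w_n]$ be invertible and $\xi\in\mathbb R^n$. Let $L$ be the Hermitian matrix with $E_a(L)=\operatorname{span}\{w_j:\xi_j\ge a\}$ for all $a$. Then

$$\sup_{s\ge0}d\big(We^{s\operatorname{diag}\xi}W^*,e^{sL}\big)<\infty.$$

*Proof.* Order the columns so that $\xi$ is nonincreasing, and write $W=UR$ with $U$ unitary and $R$ upper triangular. Then $L=U(\operatorname{diag}\xi)U^*$. The distance equals $d(R_sR_s^*,I)$, where $R_s$ has entries $R_{ij}e^{s(\xi_j-\xi_i)/2}$. These matrices are bounded and have a constant nonzero determinant. ∎

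## IV. The mean as a function of the arrival probability

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, in order of nonincreasing modulus. Put

$$m=\#\{j:|\lambda_j|\ge1\},\qquad \alpha_j=\log\max(1,|\lambda_j|),\qquad \Delta=\operatorname{diag}(e^{2\alpha_1},\dots,e^{2\alpha_n}).$$

A change of state coordinates acts on $P$ and $M(\gamma)$ by congruence. By Lemma 1, it sends a ray $e^{sL}$ within bounded distance of another such ray, with the same eigenvalues of $L$ and with the subspaces $E_a(L)$ transformed accordingly. It is therefore enough to prove the theorems with $A$ in real Jordan form.

Write $A=\operatorname{diag}(A_u,A_s)$ and $C=[C_u\ C_s]$, where $A_u$ is $m\times m$, and partition other matrices in the same way. The pair $(A_u,C_u)$ is observable. For $t\ge0$, the Jordan form gives

$$\|A_u^{-t}\|\le c(1+t)^\kappa,\qquad \frac{\Delta^t}{c(1+t)^\kappa}\le\operatorname{diag}\big(A_u^t(A_u^t)^*,I\big)\le c(1+t)^\kappa\Delta^t. \tag{2}$$

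### A. The stationary distribution

Let $f_t\in\{g,h\}$ be the map applied at time $-t$. Let $\mathcal T=\{t\ge0:f_t=g\}=\{t_1<t_2<\cdots\}$ be the set of ages of the received observations. Define

$$F_T=f_0\circ\cdots\circ f_{T-1},\qquad G_T=\sum_{t\in\mathcal T,\ t<T}(C_uA_u^{-t})^*C_uA_u^{-t}.$$

Thus $F_T(X)$ is the error covariance at time $0$ when $x(-T)$ has covariance $X$.

Let $\Sigma_s=\sum_{j\ge0}A_s^jQ_{ss}(A_s^j)^*$ and $\mathcal K=\{X\ge0:X_{ss}\le\Sigma_s\}$. Both $h$ and $g$ preserve $\mathcal K$.

**Lemma 2.** If $X\in\mathcal K$, $T\ge1$ and $G_T>0$, then $F_T(X)\le cT^\kappa\operatorname{diag}(G_T^{-1},I)$.

*Proof.* Start the system from a centered Gaussian $x(-T)$ with covariance $X$. The covariance of $x_s$ remains at most $\Sigma_s$, and

$$x_u(-t)=A_u^{-t}x_u(0)-\sum_{j=1}^tA_u^{-(t-j+1)}B_u\omega(-j).$$

The stacked received observations therefore have the form $y=Hx_u(0)+\nu$, where $H^*H=G_T$ and, by (2), $\mathbb E|\nu|^2\le cT^\kappa$.

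The estimator $(G_T^{-1}H^*y,0)$ has error $(G_T^{-1}H^*\nu,-x_s(0))$. Its second moment matrix is at most $2\operatorname{diag}(cT^\kappa G_T^{-1},\Sigma_s)$. The optimal filter does at least as well. ∎

By controllability, when $x(-n)=0$ the state $x(0)$ is a surjective linear function of the process noise. That noise has a positive definite conditional covariance, because the observation noise is nondegenerate. Hence $g^n(0)>0$.

By Lemma 2 and observability of $(A_u,C_u)$, the map $g^n$ is bounded on $\mathcal K$. So there is $\eta\in(0,1)$ such that

$$g^n(0)\ge\eta\,g^n(X)\qquad(X\in\mathcal K). \tag{3}$$

Also, $g^k(0)$ increases to a fixed point $P_\infty\in\mathcal K\cap\mathcal P(n)$.

**Proposition 2.** The sequence $P_T=F_T(P_\infty)$ satisfies

$$P_T\le P_{T+1}\le(1+e_T)P_T,\qquad 0\le e_T\le c,\qquad \mathbb E e_T\le c(1-\eta\gamma^n)^{\lfloor T/n\rfloor}, \tag{4}$$

where $e_T$ is a function of $f_0,\dots,f_{T-1}$. It converges to a limit $P$, almost surely and in mean square for $d$. Moreover, $F_T(X)\to P$ almost surely for every $X\in\mathcal P(n)$.

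*Proof.* For any composition $F$ of the two maps and any $e\ge0$, concavity gives

$$F((1+e)X)\le(1+e)F(X)-eF(0).$$

Let $J_T$ be the number of blocks $\{kn,\dots,kn+n-1\}$ contained in $\mathcal T\cap[0,T)$. Use (3) on these blocks and $F(0)\ge0$ elsewhere. For $X\in\mathcal K$, this gives

$$F_T((1+e)X)\le\big(1+(1-\eta)^{J_T}e\big)F_T(X). \tag{5}$$

Since $P_\infty\le f_T(P_\infty)\le(1+c)P_\infty$, we obtain (4) with $e_T=c(1-\eta)^{J_T}$. The $L^2$ norms of $d(P_T,P_{T+1})\le\sqrt n\,e_T$ are summable, so $P_T$ converges in both senses.

Finally, $X$ and $P_\infty$ both lie between $\mu^{-1}P_\infty$ and $\mu P_\infty$ for some $\mu\ge1$. Apply (5) at $\mu^{-1}P_\infty$ with $1+e=\mu^2$, and use $J_T\to\infty$. ∎

The law of $P$ is thus the unique stationary distribution on $\mathcal P(n)$, and $M(\gamma)=\mathbb M\{P\}$ exists. For each $T$ we have $P=F_T(P^{(T)})$, where $P^{(T)}$ is the copy of $P$ built from $f_T,f_{T+1},\dots$ It satisfies $P_\infty\le P^{(T)}\in\mathcal K$.

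### B. Analyticity

**Theorem 1.** The function $M(\gamma)$ is nonincreasing and real analytic on $(0,1]$.

*Proof.* Arrivals for different values of $\gamma$ can be coupled monotonically. Since $g\le h$, monotonicity follows from (F5).

Fix $\gamma_0\in(0,1]$; constants in this proof may depend on it. After a congruence, which preserves (4), assume $M(\gamma_0)=I$.

Let $X$ be complex symmetric with $\|X-I\|<1/2$. For $Y\in\mathcal P(n)$, a real symmetric $H$ with $\|H\|\le1$, and $|\zeta|<1/2$, put $Y_\zeta=Y^{1/2}(I+\zeta H)Y^{1/2}$. An eigenvalue of $X^{-1}Y_\zeta$ with unit eigenvector $v$ equals

$$\frac{v^*Y_\zeta v}{v^*Xv}=(v^*Yv)\frac ab,\qquad |a-1|<\tfrac12,\quad |b-1|<\tfrac12 .$$

It has positive real part, and its principal logarithm has modulus at most $d(I,Y)+2$. Therefore

$$\chi(X,Y_\zeta)=\operatorname{Tr}\log^2(X^{-1}Y_\zeta)$$

is holomorphic in $(X,\zeta)$ and bounded by $n(d(I,Y)+2)^2$. For real $X$, we have $\chi(X,Y)=d^2(X,Y)$.

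By (4), $d(I,P_T)\le c(1+T)$. Also $P_{T+1}=Y_{e_T}$, with $Y=P_T$ and a suitable $H$. Use the Schwarz lemma in $\zeta$ when $e_T<1/2$, and the bound on $\chi$ otherwise. This yields

$$|\chi(X,P_{T+1})-\chi(X,P_T)|\le c(1+T)^2e_T. \tag{6}$$

For complex $z$, let $\mathbb E_z$ be the sum over words $(f_0,\dots,f_T)$ with weights $z^k(1-z)^{T+1-k}$, where $k$ counts the arrivals. The moduli of these weights are $(|z|+|1-z|)^{T+1}$ times the Bernoulli weights with parameter $|z|/(|z|+|1-z|)$.

As $z\to\gamma_0$, this parameter tends to $\gamma_0$, and $|z|+|1-z|\to1$. By (4) and (6), the series

$$\Psi(z,X)=\chi(X,P_\infty)+\sum_{T\ge0}\mathbb E_z\big[\chi(X,P_{T+1})-\chi(X,P_T)\big]$$

converges uniformly in a complex neighborhood of $(\gamma_0,I)$. Its sum is holomorphic and is real for real arguments. For real $X$ and $z=\gamma\le1$, it equals $\mathbb E d^2(X,P)$.

By (F3), $\Psi(\gamma_0,X)-\Psi(\gamma_0,I)\ge\|\log X\|_F^2$ for real $X$. Hence $I$ is a critical point with positive definite Hessian. The analytic implicit function theorem gives a real analytic curve of critical points $X(\gamma)$ near $\gamma_0$. By (F2), each of them is the minimizer $M(\gamma)$. ∎

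### C. Reduction to a Gramian

If $m=0$, then $P_\infty\le P\le\Sigma_s$, and Theorem 2 below holds with $L=0$. Assume from now on that $m\ge1$.

The next lemma replaces the wait for consecutive arrivals by a wait of order $1/\gamma$. It loses only a polynomial factor.

**Lemma 3.** There is a random age $\sigma\in\mathcal T$, with $\mathbb E(1+\sigma)\le m^2/\gamma$ and $\mathbb E(1+\sigma)^4\le c/\gamma^4$, such that

$$(A_u^{-T})^*A_u^{-T}\le cT^\kappa G_T\qquad\text{for all }T>\sigma.$$

*Proof.* We drop the subscript $u$. By observability and compactness, there is $\delta>0$ such that

$$\max_{0\le t<m}\frac{|CA^{-t}v|}{|A^{-t}v|}\ge\delta\qquad(v\ne0).$$

Set $V_0=\mathbb R^m$ and $\sigma_0=-1$. Given $V_{j-1}\neq\{0\}$, call an age $t$ *good* if the restriction of $C$ to $A^{-t}V_{j-1}$ has norm at least $\delta$. Any $m$ consecutive ages include a good one.

Let $\sigma_j$ be the first good element of $\mathcal T$ after $\sigma_{j-1}$. Choose a top right singular vector of $C$ restricted to $A^{-\sigma_j}V_{j-1}$. Define $V_j$ so that $A^{-\sigma_j}V_j$ is the orthogonal complement of this vector in that subspace. Then

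$$|Cu|\ge\delta\operatorname{dist}(u,A^{-\sigma_j}V_j)\qquad(u\in A^{-\sigma_j}V_{j-1}). \tag{7}$$

The dimension drops by one at each step, so $V_m=\{0\}$. Put $\sigma=\sigma_m$.

Given the arrivals of age at most $\sigma_{j-1}$, the good ages are fixed. So $\sigma_j-\sigma_{j-1}$ exceeds $km$ with conditional probability at most $(1-\gamma)^k$. This proves the moment bounds.

Now fix $v$ and $T>\sigma$. Put $b=(v^*G_Tv)^{1/2}$ and $\rho_j(t)=\operatorname{dist}(A^{-t}v,A^{-t}V_j)$. By (2),

$$\rho_j(t)\le cT^\kappa\rho_j(\sigma_j)\qquad(\sigma_j\le t\le T).$$

Apply (7) to the orthogonal projection of $A^{-\sigma_j}v$ on $A^{-\sigma_j}V_{j-1}$. Since $|CA^{-\sigma_j}v|\le b$, we get

$$\rho_j(\sigma_j)\le\rho_{j-1}(\sigma_j)+\delta^{-1}\big(b+\|C\|\rho_{j-1}(\sigma_j)\big).$$

Starting from $\rho_0\equiv0$, $m$ such steps give $|A^{-T}v|=\rho_m(T)\le cT^\kappa b$. ∎

**Proposition 3.** Almost surely, for all $T>\sigma$,

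$$d\big(P,\operatorname{diag}(G_T^{-1},I)\big)\le c\log(1+T). \tag{8}$$

Moreover, for all $\gamma\in(0,1]$,

$$\mathbb E\big(\gamma\,d(I,P)\big)^4\le c,\qquad c^{-1}\gamma^\kappa\Delta^{1/\gamma}\le M(\gamma)\le c\gamma^{-\kappa}\Delta^{m^2/\gamma}. \tag{9}$$

*Proof.* Lemmas 2 and 3 give $P\le cT^\kappa\operatorname{diag}(G_T^{-1},I)$.

For the reverse inequality, choose $\varepsilon>0$ with $P_\infty\ge\varepsilon I$. Then $P\ge F_T(\varepsilon I)$. Reveal $x_s(-T)$ and all the process noise to the filter, which can only reduce its covariance. Each received observation becomes $C_uA_u^{-t}x_u(0)+\epsilon(-t)$ plus a known term. Hence

$$P\ge\operatorname{diag}\Big(\big(\varepsilon^{-1}(A_u^{-T})^*A_u^{-T}+G_T\big)^{-1},0\Big)\ge\frac{\operatorname{diag}(G_T^{-1},0)}{cT^\kappa},$$

by Lemma 3. Averaging this inequality with $P\ge\varepsilon I$ proves (8).

Next, take $T=\sigma+1$ in the upper bound, and use Lemma 3 and (2). For a lower bound, average $P\ge\varepsilon A^{t_1}(A^{t_1})^*$ with $P\ge\varepsilon I$. The result is

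$$\frac{\Delta^{t_1}}{c(1+t_1)^\kappa}\le P\le c(1+\sigma)^\kappa\Delta^{1+\sigma}.$$

In particular, $d(I,P)\le c(1+\sigma)$, which gives the moment bound. Both bounding matrices are diagonal, so (F5), (F1) and Jensen's inequality give the bounds on $M(\gamma)$. ∎

### D. Exponential polynomials at the arrival times

The minors of the sampled observability matrix are exponential polynomials in $t_1,t_2,\dots$ Their terms may cancel. We show that, within a residue class of the ages, significant cancellation is unlikely, uniformly in the coefficients.

Let $D$ be the order of the torsion subgroup of the multiplicative group generated by $\lambda_1,\dots,\lambda_m$. Let $\mathcal Z$ be the set of products of at most $n$ of the numbers $\lambda_1^{-D},\dots,\lambda_m^{-D}$, allowing repetitions and the empty product. Its elements have modulus at most one, and no ratio of two distinct elements is a root of unity.

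Let $\mathcal V$ be the complex span of the sequences $k\mapsto k^az^k$, with $z\in\mathcal Z$ and $0\le a\le n^2$. Fix $N$; in this subsection, constants may depend on it. Each $\psi\in\mathcal V^{\otimes N}$ is uniquely of the form

$$\psi(k)=\sum_{z\in\mathcal Z^N}p_z(k)z^k,\qquad k\in\mathbb N^N,\quad z^k=\prod_iz_i^{k_i},$$

with polynomials $p_z$. Let $\|p_z\|$ be the largest modulus of a coefficient of $p_z$. Define

$$\psi^\sharp(k)=\max_z\|p_z\|\,|z^k|,\qquad \tau_\psi(\theta)=\max_{z:\,p_z\ne0}\frac1D\sum_{i=1}^N\theta_i\log|z_i|,$$

with $\tau_0=-\infty$. Note that $\|\psi\|=\psi^\sharp(0)$ is a norm.

Write $t=(t_1,\dots,t_N)=Dk+b$, with $b\in\{0,\dots,D-1\}^N$. Each increasing tuple $t$ has probability $\gamma^N(1-\gamma)^{t_N+1-N}$. Consequently, as $\gamma\to0$, the pair $(\gamma t,b)$ converges in law to $(\theta,\bar b)$. Here $\theta_1<\theta_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$, and $\bar b$ is uniform and independent of $\theta$.

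**Lemma 4.** For every deterministic family of nonzero $\psi_\gamma\in\mathcal V^{\otimes N}$,

$$\gamma\log\big(|\psi_\gamma(k)|/\psi_\gamma^\sharp(k)\big)=o_P(1).$$

In particular, if $\psi_\gamma\to\psi\ne0$, then

$$\gamma\log|\psi(k)|=\tau_\psi(\gamma t)+o_P(1),\qquad \gamma\log|\psi_\gamma(k)|\ge\tau_\psi(\gamma t)-o_P(1). \tag{10}$$

*Proof.* A nonzero element of $\mathcal V$ cannot vanish on an arithmetic progression of length $\dim\mathcal V$. Indeed, along a progression with difference $s$, it is an exponential polynomial with distinct bases $z^s$. It is therefore a nonzero solution of a linear recurrence of order $\dim\mathcal V$.

Szemerédi's theorem [19] states that, for any positive density and any length, every subset of that density in a sufficiently long interval of integers contains a progression of that length. Given $\varepsilon>0$, we can thus choose $R$ so that every nonzero element of $\mathcal V$ has at most $\varepsilon R/N$ zeros in $\{0,\dots,R-1\}$.

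It follows that a nonzero $\psi\in\mathcal V^{\otimes N}$ has at most $\varepsilon R^N$ zeros in the cube $\mathcal C=\{0,\dots,R-1\}^N$. To see this, expand $\psi$ in a basis of $\mathcal V$ in the first variable, and apply induction to a nonzero coefficient. Each variable contributes a fraction at most $\varepsilon/N$.

For each set $E\subset\mathcal C$ with more than $\varepsilon R^N$ points, $\max_E|\psi|$ is therefore a norm. There are finitely many such sets. So there is $\delta>0$ such that, for every $\psi$, the inequality $|\psi|\ge\delta\|\psi\|$ fails at no more than $\varepsilon R^N$ points of $\mathcal C$.

Apply this to the translate $\psi(a+\cdot)$, where $a\in\mathbb N^N$. Translating a polynomial back shows that $\|p_z\|\le c(1+|a|)^\kappa\|p_z(a+\cdot)\|$. Thus $\|\psi(a+\cdot)\|\ge\psi^\sharp(a)/(c(1+|a|)^\kappa)$. Since $\psi^\sharp$ is nonincreasing in each variable,

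$$\frac{\delta}{c(1+|k|)^\kappa}\le\frac{|\psi(k)|}{\psi^\sharp(k)}\le c(1+|k|)^\kappa \tag{11}$$

at all but $\varepsilon R^N$ points of each cube $a+\mathcal C$. The upper bound holds everywhere, by the triangle inequality.

Each value of the random vector $k$ has probability at most $(D\gamma)^N$. The values with $\gamma t_N\le K$ are covered by at most $(1+K/(\gamma R))^N$ cubes. By Markov's inequality for $t_N$, the probability that (11) fails is at most

$$N/K+\varepsilon D^N(K+\gamma R)^N,$$

uniformly in $\psi\neq0$. Let $\gamma\to0$, then $\varepsilon\to0$, then $K\to\infty$. This proves the first claim.

For (10), note that $\gamma\log\psi^\sharp(k)=\tau_\psi(\gamma t)+O(\gamma)$. Also $\psi_\gamma^\sharp\ge\psi^\sharp/2$ for small $\gamma$, because the coefficients converge. ∎

### E. Exact growth rate of the Riemannian mean

For an invertible complex matrix $W$ and $\xi\in\mathbb R^n$, put

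$$X_\gamma(W,\xi)=We^{\operatorname{diag}(\xi)/\gamma}W^*,\qquad \Phi_\gamma(W,\xi)=\gamma^2\,\mathbb E d^2\big(X_\gamma(W,\xi),P\big).$$

An exponentially small change in $W$ can move $X_\gamma$ by a distance of order $1/\gamma$. Pointwise convergence of $\Phi_\gamma$ would therefore not suffice to locate its minimizer. The second part of the next result shows that such changes cannot lower the limiting cost.

**Proposition 4.**

1. The limit $\Phi(W,\xi)=\lim_{\gamma\to0}\Phi_\gamma(W,\xi)$ exists, is finite, and does not depend on $B$.
2. If $(W_\gamma,\xi_\gamma)\to(W,\xi)$ along a sequence $\gamma\to0$, with $W$ invertible, then $\liminf\Phi_\gamma(W_\gamma,\xi_\gamma)\ge\Phi(W,\xi)$.

*Proof. Step 1: finitely many observations.* Put $Y=\gamma\,d(X_\gamma(W,\xi),P)$. Since

$$Y\le|\xi|+\gamma\,d(WW^*,I)+\gamma\,d(I,P),$$

its fourth moment is bounded by (9), uniformly in $\gamma$ and locally uniformly in $(W,\xi)$.

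Fix $N\ge n$. Let $O_u$ be the matrix obtained by stacking $C_uA_u^{-t_1},\dots,C_uA_u^{-t_N}$, and let $O=\operatorname{diag}(O_u,I_{n-m})$. Then $O^*O=\operatorname{diag}(G_{t_N+1},I)$.

Let $a_1\ge\dots\ge a_n$ be $2\gamma$ times the logarithms of the singular values of $OWe^{\operatorname{diag}(\xi)/(2\gamma)}$. If $O$ is injective, then $|a|=\gamma\,d(X_\gamma(W,\xi),(O^*O)^{-1})$. Otherwise $|a|=\infty$. By (8), on the event $\Omega_N=\{\sigma\le t_N\}$,

$$\big|Y-|a|\big|\le c\gamma\log(2+t_N)=o_P(1), \tag{12}$$

uniformly in $(W,\xi)$. For every $K>0$, Markov's inequality gives

$$\mathbb P(\Omega_N^c)\le\mathbb P(\gamma\sigma>K)+\mathbb P(\gamma t_N\le K)\le\frac{m^2}K+\frac{K+1}N.$$

Hence $\pi_N=\sup_\gamma\mathbb P(\Omega_N^c)\to0$ as $N\to\infty$.

*Step 2: minors.* The product of the $j$ largest singular values is the norm of the $j$th exterior power. Therefore

$$a_1+\dots+a_j=\max_{|\mathcal I|=|\mathcal J|=j}\Big(2\gamma\log|\det(OW)_{\mathcal I\mathcal J}|+\sum_{i\in\mathcal J}\xi_i\Big)+O(\gamma). \tag{13}$$

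For a fixed residue vector $b$, each minor is a function $\psi_{\mathcal I,\mathcal J,b,W}(k)$ in $\mathcal V^{\otimes N}$. Its coefficients depend continuously on $W$.

Call $b$ *regular* if one of these functions with $j=n$ is nonzero. This does not depend on $W$. For regular $b$, there are nonzero minors of every order. For other $b$, the matrix $O$ is never injective. In particular, $b$ is regular on $\Omega_N$.

For regular $b$, put $S_0=0$ and

$$S_j(\theta,b)=\max_{|\mathcal I|=|\mathcal J|=j}\Big(2\tau_{\psi_{\mathcal I,\mathcal J,b,W}}(\theta)+\sum_{i\in\mathcal J}\xi_i\Big).$$

These functions are finite and continuous in $\theta$. Apply (10) to the finitely many nonzero minors, for all residue vectors. On the event that $b$ is regular, we obtain

$$a_1+\dots+a_j=S_j(\gamma t,b)+o_P(1). \tag{14}$$

So $|a|$ converges in law, in $[0,\infty]$, to

$$Y_N=\Big(\sum_{j=1}^n\big(S_j(\theta,\bar b)-S_{j-1}(\theta,\bar b)\big)^2\Big)^{1/2},$$

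where $Y_N=\infty$ if $\bar b$ is not regular. This variable does not involve $B$.

*Step 3: the limit.* By (12), for every $K>0$,

$$\limsup_{\gamma\to0}\big|\mathbb E\min(Y^2,K)-\mathbb E\min(Y_N^2,K)\big|\le K\pi_N.$$

Since $\pi_N\to0$, the first expectation converges as $\gamma\to0$, and the second converges to the same value as $N\to\infty$. The truncation changes $\mathbb EY^2$ by at most $\mathbb EY^4/K$. This proves part 1, with

$$\Phi(W,\xi)=\lim_{K\to\infty}\lim_{N\to\infty}\mathbb E\min(Y_N^2,K). \tag{15}$$

*Step 4: the lower bound.* Let $a'$ and $Y'$ be the quantities corresponding to $(W_\gamma,\xi_\gamma)$. On $\Omega_N$, put $\delta_j=\sum_{i\le j}(a_i'-a_i)$.

By (13), (14) and the inequality in (10), we have $\delta_j\ge-o_P(1)$. Minors that vanish identically at $W$ can only increase the maximum at $W_\gamma$. Moreover,

$$\delta_n=2\gamma\log|\det W_\gamma/\det W|+\sum_i(\xi_{\gamma,i}-\xi_i)\to0.$$

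So there is a nonnegative $\varepsilon=o_P(1)$ such that $\delta_j\ge-\varepsilon$ for all $j$ and $|\delta_n|\le\varepsilon$. Summation by parts gives

$$\langle a,a'-a\rangle=\sum_{j<n}(a_j-a_{j+1})\delta_j+a_n\delta_n\ge-3\varepsilon|a|.$$

By the Cauchy–Schwarz inequality, $|a'|\ge|a|-3\varepsilon$. By (12), $Y'\ge Y-o_P(1)$ on $\Omega_N$. Since $\pi_N\to0$, it follows that $\max(Y-Y',0)\to0$ in probability. The fourth moment bound then gives $\liminf(\mathbb EY'^2-\mathbb EY^2)\ge0$. ∎

We can now prove the main result.

**Theorem 2.** Let $(A,B)$ be controllable and $(A,C)$ detectable. There is a real positive semidefinite matrix $L$, depending only on $(A,C)$, such that

$$\lim_{\gamma\to0}\gamma\,d\big(M(\gamma),e^{L/\gamma}\big)=0. \tag{16}$$

In particular, $\gamma\log M(\gamma)\to L$. Furthermore:

1. The eigenvalues $\ell_1\ge\dots\ge\ell_n$ of $L$ satisfy $2\alpha_j\le\ell_j\le2m^2\alpha_j$.
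2. The range of $L$ is the spectral subspace of $A$ for the eigenvalues of modulus greater than one.
3. Every subspace $E_a(L)$ is invariant under $A$.

*Proof.* Write $M(\gamma)=X_\gamma(U_\gamma,\xi_\gamma)$ with $U_\gamma$ real orthogonal. Put

$$\mu_\gamma=\Phi_\gamma(U_\gamma,\xi_\gamma)=\gamma^2\min_{X\in\mathcal P(n)}\mathbb E d^2(X,P).$$

By (9), $\xi_\gamma$ is bounded. Every sequence $\gamma\to0$ therefore has a subsequence along which $(U_\gamma,\xi_\gamma)$ converges, say to $(U,\xi)$. Along it, for any real orthogonal $U'$ and any $\xi'$, Proposition 4 gives

$$\Phi(U,\xi)\le\liminf\mu_\gamma\le\limsup\mu_\gamma\le\Phi(U',\xi').$$

Thus $\Phi$ attains its minimum $\mu$ over such pairs, and $\mu_\gamma\to\mu$ along the subsequence. The original sequence was arbitrary, so $\mu_\gamma\to\mu$ as $\gamma\to0$.

Take any minimizing pair $(U,\xi)$, and set $L=U(\operatorname{diag}\xi)U^*$. By (F3),

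$$\gamma^2d^2\big(M(\gamma),e^{L/\gamma}\big)\le\Phi_\gamma(U,\xi)-\mu_\gamma\to0.$$

This is (16), and (F1) gives $\gamma\log M(\gamma)\to L$. All minimizing pairs therefore give the same $L$. Since $\Phi$ does not depend on $B$, neither does $L$.

Part 1 follows from (9), and implies $L\ge0$.

For part 2, let $u$ be a vector with $u_j=0$ whenever $\alpha_j>0$. By (9) and (16), $u^*e^{L/\gamma}u\le e^{o(1/\gamma)}$, so $Lu=0$. The range of $L$ is thus contained in the stated subspace. By part 1, their dimensions agree.

For part 3, write $P=f_0(P')$ with $P'=P^{(1)}$, which is independent of $f_0$. We have

$$P_\infty\le g(P')\le h(P')\le ce^{d(I,P')}I.$$

By (F4) and (9),

$$d\big(M(\gamma),\mathbb M\{h(P')\}\big)\le\gamma\,\mathbb E d\big(g(P'),h(P')\big)\le c.$$

For small $\varepsilon>0$, the matrix $A_\varepsilon=A+\varepsilon I$ is invertible. Congruence invariance and (F5) give

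$$A_\varepsilon M(\gamma)A_\varepsilon^*\le\mathbb M\{A_\varepsilon P'A_\varepsilon^*+Q\}.$$

For small $\varepsilon$, the matrices in braces lie between $h(P_\infty)/2$ and $ce^{d(I,P')}I$. By (F4) and dominated convergence, we may let $\varepsilon\to0$. Hence

$$AM(\gamma)A^*\le\mathbb M\{h(P')\}\le cM(\gamma).$$

Together with (16), this gives $\|e^{-L/(2\gamma)}Ae^{L/(2\gamma)}\|\le e^{o(1/\gamma)}$. In an orthonormal eigenbasis of $L$, the entry $A_{ij}$ must therefore vanish whenever $\ell_j>\ell_i$. This is part 3. ∎

### F. Computing the exponents

Let $r=\operatorname{rank}C_u$. Call $(A,C)$ *generic* if the following two conditions hold.

- **(G1)** The eigenvalues $\lambda_1,\dots,\lambda_m$ are simple, with eigenvectors $v_1,\dots,v_m$, and any $r$ of the vectors $Cv_j$ are linearly independent.
- **(G2)** For distinct sets $\mathcal J,\mathcal J'\subset\{1,\dots,m\}$ of equal size at most $r$, the ratio $\prod_{j\in\mathcal J}\lambda_j/\prod_{j\in\mathcal J'}\lambda_j$ is not a root of unity.

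Almost every pair with $m\ge1$ is generic, with $r=\min(q,m)$. Indeed, near a matrix with simple eigenvalues, none of modulus one, the exceptions lie in countably many zero sets of nonzero analytic functions. For a single output, genericity just says that $\lambda_i/\lambda_j$ is not a root of unity for $i<j\le m$.

For $\xi\in\mathbb R^m$ and the Poisson points $\theta_i$, define $s_0=0$ and

$$s_j(\xi)=\max_{1\le i_1<\dots<i_j\le m}\ \sum_{l=1}^j\big(\xi_{i_l}-2\alpha_{i_l}\theta_{\lceil l/r\rceil}\big),\qquad \varphi(\xi)=\mathbb E\sum_{j=1}^m\big(s_j(\xi)-s_{j-1}(\xi)\big)^2.$$

**Theorem 3.** Suppose that $m\ge1$ and $(A,C)$ is generic. Then $\varphi$ is strongly convex. If $\xi^\star$ is its minimizer, the eigenvalues of $L$ are $\xi_1^\star,\dots,\xi_m^\star$ together with $n-m$ zeros, and

$$E_a(L)=\operatorname{span}\{v_j:\xi_j^\star\ge a\}\qquad(a>0).$$

Moreover,

$$\lim_{\gamma\to0}\gamma\log\det M(\gamma)=\operatorname{Tr}L=2\sum_{j=1}^m\Big\lceil\frac jr\Big\rceil\log|\lambda_j|. \tag{17}$$

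*Proof.* Choose real eigenvectors for real eigenvalues, and conjugate eigenvectors for conjugate eigenvalues. Regard them as the columns of an $m\times m$ matrix $V$. Put $W=\operatorname{diag}(V,I)$, and extend each $\xi\in\mathbb R^m$ by zeros.

We first show that $\Phi(W,\xi)=\varphi(\xi)$. The identity block of $OWe^{\operatorname{diag}(\xi)/(2\gamma)}$ contributes nothing to $|a|$. So Step 2 of the proof of Proposition 4 can be applied to $O_uV$ alone.

Consider a minor with columns $\mathcal J$, and with rows $\mathcal I_i$ in the block of age $t_i$. Its Laplace expansion is

$$\sum\pm\prod_{i=1}^N\Big[\det(C_uV)_{\mathcal I_i\mathcal J_i}\prod_{l\in\mathcal J_i}\lambda_l^{-t_i}\Big],$$

where the sum runs over ordered partitions $(\mathcal J_i)$ of $\mathcal J$ with $|\mathcal J_i|=|\mathcal I_i|$.

A nonzero term has all $|\mathcal J_i|\le r$. By (G1), every partition with this property gives a nonzero term for some choice of rows. By (G2), different such partitions in the same minor give different bases $z\in\mathcal Z^N$. Thus the terms do not cancel, whatever the residue vector is.

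For $\mathcal J=\{i_1<\dots<i_j\}$, the maximum of $\tau_\psi(\theta)$ over the choices of rows is therefore

$$-\min_{|\mathcal J_i|\le r}\ \sum_i\theta_i\sum_{l\in\mathcal J_i}\alpha_l=-\sum_{l=1}^j\alpha_{i_l}\theta_{\lceil l/r\rceil}.$$

The equality is the rearrangement inequality: the largest rates take the smallest ages, and each age can be used $r$ times. Hence $Y_N^2$ has the law of $\sum_j(s_j-s_{j-1})^2$ for every $N\ge n$. By (15), $\Phi(W,\xi)=\varphi(\xi)$.

The map $\xi\mapsto X_\gamma(W,\xi)$ multiplies distances by $1/\gamma$, so it sends lines to geodesics. By (F2), $\Phi_\gamma(W,\xi)-|\xi|^2$ is convex. Its limit $\varphi(\xi)-|\xi|^2$ is convex too, so $\varphi$ has a unique minimizer $\xi^\star$.

The function $\varphi$ is unchanged when two coordinates with the same $\alpha_j$ are exchanged. Hence $\xi^\star$ takes equal values on conjugate eigenvalues, and $X_\gamma(W,\xi^\star)$ is real. In the notation of the proof of Theorem 2, this gives $\varphi(\xi^\star)\ge\mu$.

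Conversely, by Theorem 2, each $E_a(L)$ with $a>0$ is an $A$-invariant subspace of $\operatorname{span}\{v_1,\dots,v_m\}$. Since the eigenvalues are simple, it is spanned by some of the $v_j$. Put $\xi_j^0=\max\{a\ge0:v_j\in E_a(L)\}$. By Lemma 1, $X_\gamma(W,\xi^0)$ stays within bounded distance of $e^{L/\gamma}$. Thus $\varphi(\xi^0)=\mu$, and uniqueness gives $\xi^0=\xi^\star$.

Finally, adding $u$ to every coordinate of $\xi$ adds $ju$ to $s_j$. It therefore adds $2u\,\mathbb Es_m+mu^2$ to $\varphi$. At the minimizer we must have $\mathbb Es_m=0$. Since $\mathbb E\theta_i=i$, this is (17). ∎

With two unstable modes and one output, the minimization can be done by hand.

**Proposition 5.** Suppose $q=1$, $m=2$ and $|\lambda_1|>|\lambda_2|>1$. Put $\beta=\alpha_1-\alpha_2$ and $\rho=\alpha_2/\beta$. Let $w>0$ solve $we^w=2\rho e^{\rho-1}$. Then

$$\ell_1=2\alpha_1+\beta w,\qquad \ell_2=4\alpha_2-\beta w.$$

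*Proof.* The pair is generic with $r=1$. By (17), $\xi_1^\star+\xi_2^\star=2\alpha_1+4\alpha_2$. We have

$$\varphi=\tfrac12\mathbb Es_2^2+\tfrac12\mathbb E(2s_1-s_2)^2,$$

and $s_2$ depends on $\xi$ only through $\xi_1+\xi_2$. Writing $\xi_1-\xi_2=2\beta u$, we find

$$2s_1-s_2=2\beta\big(|u-\theta_1|+\rho(\theta_2-\theta_1)\big).$$

The variables $\theta_1$ and $\theta_2-\theta_1$ are independent standard exponentials. So the optimal $u$ minimizes $\mathbb E(u-\theta_1)^2+2\rho\,\mathbb E|u-\theta_1|$.

The derivative of this function is negative for $u\le0$. For $u>0$, it vanishes exactly when $u-1+\rho=2\rho e^{-u}$. Thus $w=u-1+\rho$ solves the stated equation. Substituting in $\xi_{1,2}^\star=\alpha_1+2\alpha_2\pm\beta u$ gives the result. ∎

For the example of Section II, $\beta=\log2$ and $\rho=1$, which proves (1).

## V. Conclusions

For controllable and detectable systems with Bernoulli arrivals, the Riemannian mean has no singularity at any positive arrival probability. This includes the probability at which the expected covariance becomes infinite. When $A$ has an eigenvalue outside the unit circle, $\|M(\gamma)\|=\exp((\ell_1+o(1))/\gamma)$ with $\ell_1>0$. This replaces the bound $\exp(c\gamma^{-n})$ by the exact leading term. The whole matrix follows a geodesic ray determined by $(A,C)$, up to a distance $o(1/\gamma)$.

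Formula (17) shows what a generic sensor of limited rank costs. The $r$ fastest modes are counted once, the next $r$ twice, and so on. For non-generic systems, $L$ is characterized only as the minimizer of the limit (15). A closed form in that case, the size of the error in (16), and the extension to correlated arrivals are not addressed here.

## References

[1] R. E. Kalman, "A new approach to linear filtering and prediction problems," *J. Basic Eng.*, vol. 82, 1960.

[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] Y. Mo and B. Sinopoli, "Kalman filtering with intermittent observations: tail distribution and critical value," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling," arXiv:1308.6107.

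[5] D. Marelli, T. Sui, E. Rohr and M. Fu, "Stability of Kalman filtering with a random measurement equation: application to sensor scheduling with intermittent observations," arXiv:1806.08098.

[6] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, 1993.

[7] S. Kar, B. Sinopoli and J. M. F. Moura, "Kalman filtering with intermittent observations: weak convergence to a stationary distribution," arXiv:0903.2890.

[8] S. Kar and J. M. F. Moura, "Moderate deviations of the random Riccati equation," arXiv:0910.4686.

[9] M. Pezzutto, L. Schenato and S. Dey, "Heavy-tails in Kalman filtering with packet losses," *Eur. J. Control*, vol. 50, 2019.

[10] A. Censi, "Geometric remarks on Kalman filtering with intermittent observations," arXiv:0906.1637.

[11] A. Censi, "Kalman filtering with intermittent observations: convergence for semi-Markov chains and an intrinsic performance measure," *IEEE Trans. Autom. Control*, vol. 56, 2011.

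[12] Y. Peres, "Analytic dependence of Lyapunov exponents on transition probabilities," in *Lyapunov Exponents*, Lecture Notes in Math. 1486, Springer, 1991.

[13] F. Baccelli and D. Hong, "Analyticity of iterates of random non-expansive maps," *Adv. Appl. Probab.*, vol. 32, 2000.

[14] K. M. R. Audenaert and F. Hiai, "Anti Lie-Trotter formula," arXiv:1412.7905.

[15] G. Dal Maso, *An Introduction to Γ-Convergence*. Birkhäuser, 1993.

[16] R. Bhatia, *Positive Definite Matrices*. Princeton University Press, 2007.

[17] K.-T. Sturm, "Probability measures on metric spaces of nonpositive curvature," *Contemp. Math.*, vol. 338, 2003.

[18] J. Lawson and Y. Lim, "Monotonic properties of the least squares mean," *Math. Ann.*, vol. 351, 2011.

[19] E. Szemerédi, "On sets of integers containing no $k$ elements in arithmetic progression," *Acta Arith.*, vol. 27, 1975.
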